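\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\pc}{\operatorname{pc}}

\begin{document}
\title{Weighted least squares with logarithmic Lebesgue constant\\ in every real Chebyshev space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weakly admissible meshes make discrete least squares stable in the supremum norm, but the general estimates lose at least the square root of the dimension $N$. We show that this loss can be reduced to $L_N=2+5\lceil\log_2N\rceil$ for every weak Chebyshev space of continuous real functions on a compact subset of the line. Every mesh with norming constant $C$ carries positive weights for which least squares has Lebesgue constant at most $CL_N$. In particular, the projection constant of every such space is at most $L_N$, and this order is optimal. The result covers M\"untz polynomials, real exponential sums and weighted polynomials, uniformly in the exponents, the weight and the set. We also show that $O(N\log^2N)$ independent samples from a suitable measure support a least squares method with Lebesgue constant $O(\log N)$. For an arbitrary measure, standard Christoffel sampling gives a Lebesgue function of root mean square $O(\log N)$. The proofs rest on an inequality for the reproducing kernel on four consecutive intervals.
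\end{abstract}

\noindent\textbf{Keywords:} Weakly admissible meshes, Chebyshev systems, Projection constants, Random sampling, Total positivity

\section{Introduction}

\subsection{Background}

Let $V$ be an $N$-dimensional space of continuous functions on a compact set $D$. The \emph{norming constant} $C(\calA)$ of a finite set $\calA\subset D$ is the smallest number for which
\begin{align}\label{eq:norming}
\sup_{x\in D}|v(x)|&\le C(\calA)\max_{x\in\calA}|v(x)|, & v&\in V.
\end{align}
For a hierarchical sequence of spaces $V_n$, meshes $\calA_n$ form a \emph{weakly admissible mesh} (WAM) if $|\calA_n|$ and $C(\calA_n)$ grow at most polynomially in $\dim V_n$. They form an \emph{admissible mesh} (AM) if, in addition, $C(\calA_n)$ stays bounded. Calvi and Levenberg \cite{CL} introduced these notions for polynomials. Xu and Narayan \cite{XN} extended them to general hierarchical spaces and generated such meshes by random sampling. See \cite{DKT,KU} for recent surveys.

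The original purpose of these meshes is to produce linear approximations that are nearly best in the supremum norm. Least squares on $\calA$ is a projection onto $V$, and its norm, the \emph{Lebesgue constant}, is at most $C(\calA)\sqrt{|\calA|}$ \cite{CL}. Suitable weights improve this to $C(\calA)\sqrt N$. Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU} showed that $2N$ points always give a Lebesgue constant $O(\sqrt N)$. This matches the Kadets--Snobar bound $\sqrt N$ \cite{KS} for the \emph{projection constant} $\pc(V)$, the infimum of the norms of all projections from $C(D)$ onto $V$. For general spaces this order cannot be improved, even when an optimal AM is available.

For polynomials on an interval the true order is $\log N$ \cite[Chapter 6]{Cheney}. Results of this kind are known in other structured situations, for instance for polynomials on several intervals \cite{LS}. For splines there are bounds independent of the knots \cite{Demko,Shadrin,KP}. The constants in these results depend on the set or on the local space, and the proofs use explicit formulas or local bases. What these univariate examples share is the Chebyshev property: no element changes sign more than $N-1$ times. We show that this property alone gives the logarithmic order, with an absolute constant. We know of no earlier bound of smaller order than $\sqrt N$ for the whole class.

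\subsection{Contributions of this paper}

Throughout, we write
\[
L_N:=2+5\lceil\log_2N\rceil .
\]
The terms in the following summary are defined in Section \ref{sec:notation}.

\begin{theorem}[Main results]\label{thm:main}
Let $D\subset\R$ be compact, and let $V$ be an $N$-dimensional weak Chebyshev space of continuous real functions on $D$.
\begin{itemize}
\item Every finite set $\calA\subset D$ with $C(\calA)<\infty$ carries positive weights for which least squares has Lebesgue constant at most $L_NC(\calA)$. Consequently,
\[
\pc(V)\le 2+5\lceil\log_2N\rceil;
\]
see Theorem \ref{thm:weights} and Corollary \ref{cor:pc}.
\item For every determining measure $\mu$, the absolute value of the reproducing kernel of $V$ defines an operator of norm at most $L_N$ on $L^2_\mu$; see Theorem \ref{thm:kernel}.
\item Let $\mu$ be a determining probability measure and $0<\eta<1$. With probability at least $1-\eta$, Christoffel-weighted least squares with $M\ge 8N\log(2N/\eta)$ independent samples from $\mu_V$ has a Lebesgue function of $L^2_\mu$ norm at most $3L_N/\sqrt\eta$; see Theorem \ref{thm:christoffel}.
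\item Some mesh of $O(NL_N)$ points carries weights giving a Lebesgue constant at most $2L_N$. With probability at least $1-(N+1)^{-2}$, a set of $O(NL_N^2)$ independent samples from a suitable measure does the same with $3L_N$; see Theorem \ref{thm:mesh}. The implied constants are absolute.
\end{itemize}
\end{theorem}

No smoothness, Markov inequality or regularity of $D$ is assumed. The order $\log N$ is optimal, and least squares cannot be replaced by interpolation. The conclusion fails if $2N-1$ sign changes are allowed in place of $N-1$; see Examples \ref{ex:log}--\ref{ex:hadamard}. We do not claim that the constant $5$ or the mesh sizes in the last item are optimal. The weights in the first and last items depend on the mesh and come from a fixed point theorem. A projection with the same bound can be computed by linear programming; see Remark \ref{rem:lp}.

The main new ingredient is Proposition \ref{prop:four}. Split the line into four consecutive intervals. Let $a$ be the integral of the squared kernel over the product of the first and third, and let $b$ be the same for the second and fourth. Then
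\[
e^{-4a}+e^{-4b}\ge1 .
\]
Thus a strong interaction between one pair of intervals forces an exponentially weak interaction between the other pair.

Several ideas come from elsewhere. The inequality is modelled on Bonahon's identity for Liouville currents \cite{Bonahon}. Its proof exchanges points between two copies of a determinant, as in computations for free fermions on two intervals \cite{FC}, and the resulting signs are those of Kasteleyn's formula for dimers on a torus \cite{Kasteleyn}. Estimating projection constants by the absolute value of a reproducing kernel is a known method; see \cite{KT}. For graphs, Schild, Rao and Srivastava \cite{SRS} proved an analogue of our kernel bound, and Goranci et al.\ \cite{GHRSS} turned it into a supremum norm bound by reweighting.

Section \ref{sec:notation} contains definitions and examples. Section \ref{sec:kernel} proves the kernel bound, and Section \ref{sec:weights} constructs the weights. Section \ref{sec:random} treats random meshes and ends with a multivariate consequence.

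\begin{table}[h]
\centering\small
\begin{tabular}{@{}cl@{}}
\toprule
$D$, $V$, $N$ & compact subset of $\R$, subspace of $C(D)$, and its dimension\\
$\calA$, $C(\calA)$ & finite subset of $D$ and its norming constant\\
$K_\mu$, $P_\mu$, $\Lambda_\mu$ & reproducing kernel, least squares projection, Lebesgue function\\
$\lambda$, $\mu_V$ & normalized Christoffel function and induced measure\\
$A$, $\Pi$ & weighted Vandermonde-like matrix and the projection $AA^T$\\
$|B|$, $\|B\|$, $\|B\|_F$ & entrywise absolute value, spectral norm, Frobenius norm of a matrix\\
\bottomrule
\end{tabular}
\caption{Frequently used symbols.}
\end{table}

\section{Notation}\label{sec:notation}

\subsection{Function spaces and least squares}

All functions are real, $N\ge1$, and $[M]=\{1,\dots,M\}$. We write $\|f\|_\infty$ and $\|f\|_{\infty,\calA}$ for the maxima of $|f|$ on $D$ and on $\calA$. The unit ball of $V$ is equicontinuous, so sufficiently fine finite sets have $C(\calA)$ arbitrarily close to $1$.

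A finite positive Borel measure $\mu$ on $D$ is \emph{determining} if the $L^2_\mu$ seminorm $\|\cdot\|_{2,\mu}$ is a norm on $V$. Given an $L^2_\mu$-orthonormal basis $v_1,\dots,v_N$ of $V$, set
\begin{align*}
K_\mu(x,y)&=\sum_{j=1}^Nv_j(x)v_j(y), &
P_\mu f(x)&=\int K_\mu(x,y)f(y)\,d\mu(y), &
\Lambda_\mu(x)&=\int|K_\mu(x,y)|\,d\mu(y).
\end{align*}
The operator $P_\mu$ is a projection onto $V$, and $\Lambda_\mu$ is its \emph{Lebesgue function}. Neither changes when $\mu$ is multiplied by a positive constant. The norm of $P_\mu$ on $C(D)$ is $\|\Lambda_\mu\|_\infty$, and
\begin{align}\label{eq:lebesgue}
|f(x)-P_\mu f(x)|&\le(1+\Lambda_\mu(x))\inf_{v\in V}\|f-v\|_\infty, & f&\in C(D),\ x\in D.
\end{align}
If $\mu=\sum_{x\in\calA}w_x\delta_x$, then $P_\mu f$ minimizes $\sum_{x\in\calA}w_x|f(x)-v(x)|^2$ over $v\in V$.

\subsection{Chebyshev spaces}

\begin{definition}[Weak Chebyshev spaces]
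An $N$-dimensional space $V\subset C(D)$ is a \emph{weak Chebyshev space} if it has a basis $\varphi_1,\dots,\varphi_N$ such that
\begin{align*}
\det\big(\varphi_j(x_l)\big)_{l,j=1}^N&\ge0 &&\text{whenever } x_1<\dots<x_N \text{ lie in } D.
\end{align*}
\end{definition}

A theorem of Gantmacher and Krein \cite[Chapter V]{GK} states that the nonzero maximal minors of a real $M\times N$ matrix of rank $N$ have a common sign if and only if every vector in its range has at most $N-1$ sign changes, zeros being ignored. Applied to finite subsets of $D$, it shows that $V$ is a weak Chebyshev space exactly when every $v\in V$ changes sign at most $N-1$ times.

\begin{example}[Chebyshev systems]
On an interval, every Chebyshev (Haar) space qualifies, that is, every space whose nonzero elements have at most $N-1$ zeros. Standard weak Chebyshev spaces \cite{KSt,BE} include the spans of
\begin{align*}
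&x^{\gamma_j}\ \text{ on }[0,1]\ \ (\gamma_j\ge0), & &e^{\gamma_jx}, & &e^{-(x-\gamma_j)^2},
\end{align*}
for arbitrary distinct real $\gamma_1,\dots,\gamma_N$. They also include trigonometric polynomials on $[0,2\pi]$ and continuous splines with arbitrary knots. Restriction to a compact subset and multiplication by a nonnegative continuous weight preserve the property, provided that they preserve the dimension.
\end{example}

The next three examples show the limits of what can be proved.

\begin{example}[The logarithm and the choice of measure]\label{ex:log}
Every projection onto the trigonometric polynomials of degree at most $n$ has norm at least $\frac4{\pi^2}\log n$ \cite[Chapter 6]{Cheney}. Hence the order of $L_N$ is optimal. The measure must also be chosen with care: for algebraic polynomials and Lebesgue measure on $[-1,1]$, the Lebesgue constant has order $\sqrt N$ \cite{Gronwall}.
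\end{example}

\begin{example}[Interpolation does not suffice]
Let $D=\{0,\dots,N\}$ and $V=\{v:\sum_j(-1)^jv(j)=0\}$. No element of $V$ has $N$ sign changes. Interpolation at any $N$ points recovers the remaining value as a signed sum of all the data, so its Lebesgue constant is $N$.
\end{example}

\begin{example}[More sign changes]\label{ex:hadamard}
This example goes back to Sobczyk \cite{Sobczyk}. Let $2N$ be a power of two, and let $H$ be the symmetric Sylvester--Hadamard matrix of order $2N$. Its eigenspace $V$ for the eigenvalue $\sqrt{2N}$ has dimension $N$. As functions on $[2N]$, the elements of $V$ have at most $2N-1$ sign changes. Every projection $P$ onto $V$ satisfies
\[
\sum_{l,m}|P_{lm}|\ge\operatorname{tr}(HP)=N\sqrt{2N}.
\]
So even the mean of its Lebesgue function is at least $\sqrt{N/2}$.
\end{example}

\section{Reproducing kernels of Chebyshev spaces}\label{sec:kernel}

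All of our results follow from the next theorem.

\begin{theorem}\label{thm:kernel}
Let $V$ be an $N$-dimensional weak Chebyshev space, and let $\mu$ be a determining measure. Then the integral operator with kernel $|K_\mu(x,y)|$ has norm at most $L_N-\frac12$ on $L^2_\mu$. In particular,
\begin{equation}\label{eq:meanLeb}
\int\Lambda_\mu(x)^2\,d\mu(x)\le\big(L_N-\tfrac12\big)^2\mu(D).
\end{equation}
\end{theorem}

The main case is that of a discrete measure $\mu=\sum_{m=1}^Mw_m\delta_{x_m}$, with $x_1<\dots<x_M$ and $w_m>0$. Define the $M\times N$ matrix $A$ by $A_{mj}=\sqrt{w_m}\,v_j(x_m)$. For an $N$-element set $I\subset[M]$, let $\Delta_I$ be the minor of $A$ with rows $I$, taken in increasing order. After changing the sign of $v_1$ if necessary, we have
\begin{align}\label{eq:A}
A^TA&=\mathrm{Id}, & \Delta_I&\ge0\quad\text{for all } I.
\end{align}
The matrix $\Pi=AA^T$ is an orthogonal projection of rank $N$, with entries $\Pi_{lm}=\sqrt{w_lw_m}\,K_\mu(x_l,x_m)$. The operator in Theorem \ref{thm:kernel} is unitarily equivalent to $|\Pi|$. For $E,E'\subset[M]$, let $A_E$ consist of the rows of $A$ indexed by $E$, and let $\Pi_{E,E'}=A_EA_{E'}^T$.

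\subsection{An inequality for four intervals}

\begin{proposition}\label{prop:four}
Let $A$ satisfy \eqref{eq:A}, and let $J_1,J_2,J_3,J_4$ be consecutive, possibly empty, intervals that partition $[M]$. Then
\begin{equation}\label{eq:four}
\exp\big(-4\|\Pi_{J_1,J_3}\|_F^2\big)+\exp\big(-4\|\Pi_{J_2,J_4}\|_F^2\big)\ge1 .
\end{equation}
\end{proposition}

The proof compares four determinants. Put $G_k=A_{J_k}^TA_{J_k}$, so that $G_1+G_2+G_3+G_4=\mathrm{Id}$, and define
\begin{align*}
F(s,t)&=\big|\det\big(tG_2+G_4+\ii(sG_1+G_3)\big)\big|^2, & s,t&\in\{1,-1\}.
\end{align*}
We need two lemmas. Only the first uses the signs of the minors.

\begin{lemma}\label{lem:swap}
Under the assumptions of Proposition \ref{prop:four},
\[
F(1,1)+F(-1,-1)\le F(-1,1)+F(1,-1).
\]
\end{lemma}

\begin{proof}
Denote the standard bases of the two summands of $\R^M\oplus\R^M$ by $e_m$ and $e_m'$. Let $c_m$ equal $s,t,1,1$ on $J_1,J_2,J_3,J_4$, respectively, and define a linear map $U$ by
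\begin{align*}
Ue_m&=c_me_m', & Ue_m'&=-c_me_m, & m&\in J_1\cup J_3,\\
Ue_m&=c_me_m, & Ue_m'&=c_me_m', & m&\in J_2\cup J_4 .
\end{align*}
The matrices $X=sG_1+G_3$ and $Y=tG_2+G_4$ are real, so
\[
F(s,t)=\det\begin{pmatrix}Y&-X\\X&Y\end{pmatrix}=\det\big((A\oplus A)^TU(A\oplus A)\big).
\]
Write $e_I$ for the exterior product of the $e_m$, $m\in I$, in increasing order, and similarly $e_I'$. The exterior product of the columns of $A\oplus A$ is
\[
\Psi=\sum_{|I|=|I'|=N}\Delta_I\Delta_{I'}\,e_I\wedge e'_{I'} .
\]
By the Cauchy--Binet formula, $F(s,t)=\langle\Psi,(\wedge^{2N}U)\Psi\rangle$.

Fix $I$ and $I'$. Put $I_k=I\cap J_k$, $I_k'=I'\cap J_k$, $n_k=|I_k|$ and $n_k'=|I_k'|$. Let $\alpha,\beta\in\{0,1\}$ be the parities of $n_1+n_1'$ and $n_2+n_2'$. Since the intervals are consecutive, $\wedge^{2N}U$ maps $e_I\wedge e'_{I'}$ to
\begin{equation}\label{eq:wedge}
s^\alpha t^\beta(-1)^{n_1'+n_3'}\;
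e'_{I_1}\wedge e_{I_2}\wedge e'_{I_3}\wedge e_{I_4}\wedge e_{I_1'}\wedge e'_{I_2'}\wedge e_{I_3'}\wedge e'_{I_4'} .
\end{equation}
This is a multiple of $e_{\hat I}\wedge e'_{\hat I'}$, where
\begin{align*}
\hat I&=I_1'\cup I_2\cup I_3'\cup I_4, & \hat I'&=I_1\cup I_2'\cup I_3\cup I_4' .
\end{align*}
It is orthogonal to $\Psi$ unless $|\hat I|=N$, that is, unless
\begin{equation}\label{eq:balance}
n_1+n_3=n_1'+n_3' .
\end{equation}
Assume \eqref{eq:balance}. Then $n_3+n_3'\equiv\alpha$; here and below, congruences are modulo $2$.

Exchanging two blocks of $p$ and $q$ vectors that are separated by $r$ vectors multiplies an exterior product by $(-1)^{pq+(p+q)r}$. In \eqref{eq:wedge}, exchange the first and fifth blocks, and then the third and seventh. The two exponents are
\begin{align*}
n_1n_1'+\alpha(n_2+n_3+n_4)&\equiv n_1(1+\alpha)+\alpha(N-n_1)\equiv n_1+\alpha N,\\
n_3n_3'+\alpha(n_4+n_1+n_2')&\equiv n_3(1+\alpha)+\alpha(N-n_3+\beta)\equiv n_3+\alpha N+\alpha\beta .
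\end{align*}
By \eqref{eq:balance}, the expression \eqref{eq:wedge} therefore equals $(-1)^{\alpha\beta}s^\alpha t^\beta\,e_{\hat I}\wedge e'_{\hat I'}$. Consequently,
\[
F(s,t)=Z_{00}+sZ_{10}+tZ_{01}-stZ_{11},
\]
where $Z_{\alpha\beta}$ is the sum of $\Delta_I\Delta_{I'}\Delta_{\hat I}\Delta_{\hat I'}$ over the pairs $(I,I')$ that satisfy \eqref{eq:balance} and have parities $\alpha,\beta$. These sums are nonnegative by \eqref{eq:A}. Hence
\[
F(-1,1)+F(1,-1)-F(1,1)-F(-1,-1)=4Z_{11}\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:det}
Assume $A^TA=\mathrm{Id}$, and let $E\subset[M]$. For a diagonal matrix $\sigma$ indexed by $E$, with entries $1$ on $E_+$ and $-1$ on $E_-=E\setminus E_+$, set
\[
\Phi_E(\sigma)=\big|\det\big(\mathrm{Id}-A_E^TA_E+\ii A_E^T\sigma A_E\big)\big|^2 .
\]
Then $\Phi_E(\mathrm{Id})>0$, and $\Phi_E(\sigma)\le\exp\big(-4\|\Pi_{E_+,E_-}\|_F^2\big)\Phi_E(\mathrm{Id})$.
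\end{lemma}

\begin{proof}
The case $E=\varnothing$ is trivial. Otherwise let $Q=\Pi_{E,E}$, so that $0\preceq Q\preceq\mathrm{Id}$. The identity $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$ gives $\Phi_E(\sigma)=\det(T^*T)$, where $T=\mathrm{Id}-Q+\ii\sigma Q$. Multiplying out,
\begin{align*}
T^*T&=H+\ii(\sigma Q-Q\sigma), & H&=(\mathrm{Id}-Q)^2+Q^2 .
\end{align*}
We have $\frac12\mathrm{Id}\preceq H\preceq\mathrm{Id}$. Thus $\Phi_E(\mathrm{Id})=\det H>0$, and
\begin{align*}
\frac{\Phi_E(\sigma)}{\Phi_E(\mathrm{Id})}&=\det(\mathrm{Id}+\ii S), & S&=H^{-1/2}(\sigma Q-Q\sigma)H^{-1/2}.
\end{align*}
The matrix $S$ is real and antisymmetric, so the nonzero eigenvalues of $\ii S$ occur in real pairs $\pm\theta_j$. Moreover $|\theta_j|\le1$, because $\mathrm{Id}+\ii S=H^{-1/2}T^*TH^{-1/2}$ is positive semidefinite. It follows that
\[
\det(\mathrm{Id}+\ii S)=\prod_j(1-\theta_j^2)\le\exp\big(-\tfrac12\|S\|_F^2\big).
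\]
Finally, $\|H\|\le1$ gives $\|S\|_F^2\ge\|\sigma Q-Q\sigma\|_F^2=8\|\Pi_{E_+,E_-}\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:four}]
We have $F(s,1)=\Phi_{J_1\cup J_3}(\sigma)$, where $\sigma$ equals $s$ on $J_1$ and $1$ on $J_3$. For real matrices, $|\det(Y+\ii X)|=|\det(X+\ii Y)|$. Hence also $F(1,t)=\Phi_{J_2\cup J_4}(\sigma')$, where $\sigma'$ equals $t$ on $J_2$ and $1$ on $J_4$. Since $F(-1,-1)\ge0$, the two lemmas give
\[
0<F(1,1)\le F(-1,1)+F(1,-1)\le\Big(e^{-4\|\Pi_{J_1,J_3}\|_F^2}+e^{-4\|\Pi_{J_2,J_4}\|_F^2}\Big)F(1,1).\qedhere
\]
\end{proof}

\subsection{The kernel across a cut}

Proposition \ref{prop:four} implies that the block of $\Pi$ joining the two sides of a cut decays exponentially away from a diagonal, once its rows and columns are grouped according to their mass.

\begin{lemma}\label{lem:cut}
Let $A$ satisfy \eqref{eq:A}, let $1\le c<M$, and let $B=\Pi_{[c],[M]\setminus[c]}$. Then $\|\,|B|\,\|\le5$.
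\end{lemma}

\begin{proof}
Number the rows and columns by their distance from the cut, so that $B_{xy}=\Pi_{c+1-x,\,c+y}$. Since $\Pi^2=\Pi$,
\[
\sum_{m\ne l}\Pi_{lm}^2=\Pi_{ll}(1-\Pi_{ll})\le\tfrac14 .
\]
Hence the nondecreasing functions
\begin{align*}
f(p)&=\sum_{x\le p}\sum_yB_{xy}^2\quad(0\le p\le c), & g(q)&=\sum_{y\le q}\sum_xB_{xy}^2\quad(0\le q\le M-c)
\end{align*}
have increments at most $\frac14$. Define also
\begin{align*}
a(p,q)&=\sum_{x>p,\ y\le q}B_{xy}^2, & b(p,q)&=\sum_{x\le p,\ y>q}B_{xy}^2,
\end{align*}
and note that $a(p,q)-b(p,q)=g(q)-f(p)$. The sets $\{x>p\}$, $\{x\le p\}$, $\{y\le q\}$ and $\{y>q\}$ correspond to four consecutive intervals that partition $[M]$. So \eqref{eq:four} reads $e^{-4a}+e^{-4b}\ge1$. This gives $4b\le e^{4b}-1\le e^{4(b-a)}$, and the same with $a$ and $b$ interchanged. Thus
\begin{align}\label{eq:decay}
b(p,q)&\le\tfrac14e^{4(f(p)-g(q))}, & a(p,q)&\le\tfrac14e^{4(g(q)-f(p))}.
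\end{align}

For integers $j,k\ge0$, group the rows and columns into the intervals
\begin{align*}
X_j&=\{x:j-1<4f(x)\le j\}, & Y_k&=\{y:k-1<4g(y)\le k\}.
\end{align*}
Let $h_{jk}$ be the Frobenius norm of the block of $B$ indexed by $X_j\times Y_k$, with $h_{jk}=0$ if the block is empty. For nonempty groups, the bound on the increments gives
\begin{align*}
4f(\max X_j)&\le j, & 4f(\min X_j-1)&\ge j-2,\\
4g(\max Y_k)&\le k, & 4g(\min Y_k-1)&\ge k-2 .
\end{align*}
The first line shows that $h_{jk}^2\le\frac12$ for all $j,k$. By \eqref{eq:decay}, we also have
\begin{align*}
h_{jk}^2&\le b(\max X_j,\min Y_k-1)\le\tfrac14e^{j-k+2}, &
h_{jk}^2&\le a(\min X_j-1,\max Y_k)\le\tfrac14e^{k-j+2}.
\end{align*}
For a fixed value of $k-j$, the blocks occupy disjoint rows and disjoint columns. The corresponding part of $|B|$ therefore has spectral norm at most the largest of their Frobenius norms. Summing over $k-j$, we obtain
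\[
\|\,|B|\,\|\le\frac3{\sqrt2}+2\sum_{r\ge2}\frac12e^{-(r-2)/2}=\frac3{\sqrt2}+\frac1{1-e^{-1/2}}<5 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{proof}
Suppose first that $\mu$ is finitely supported. Delete the zero rows of $A$, which affects neither \eqref{eq:A} nor $\|\,|\Pi|\,\|$. Give the index $m$ the label $\lfloor\sum_{l<m}\Pi_{ll}\rfloor$. The labels are nondecreasing in $m$ and lie in $\{0,\dots,N-1\}$, because $\operatorname{tr}\Pi=N$. Write them with $r=\lceil\log_2N\rceil$ binary digits, the most significant first. Decompose
\[
|\Pi|=R_0+R_1+\dots+R_r .
\]
Here $R_0$ contains the entries $(l,m)$ with equal labels, and $R_j$ contains those whose labels first differ in the $j$th digit.

The matrix $R_0$ is block diagonal. If $E$ is the set of indices with a given label, then $\Pi_{ll}\le1$ implies
\[
\|\Pi_{E,E}\|_F^2\le\sum_{l\in E}\sum_m\Pi_{lm}^2=\sum_{l\in E}\Pi_{ll}\le2 .
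\]
Thus $\|R_0\|\le\sqrt2$. For $j\ge1$, the matrix $R_j$ is block diagonal with respect to the first $j-1$ digits. Each block has the form $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$, where every row index of $W$ precedes every column index. If $W$ is nonempty, it is a submatrix of one of the matrices $|B|$ in Lemma \ref{lem:cut}. Hence $\|R_j\|\le5$, and
\[
\|\,|\Pi|\,\|\le\sqrt2+5r\le L_N-\tfrac12 .
\]

For general $\mu$, choose finitely supported positive measures $\mu_k$ on $D$ that converge weakly to $\mu$. Their Gram matrices in a fixed basis of $V$ converge. So $\mu_k$ is determining for large $k$, and $K_{\mu_k}\to K_\mu$ uniformly on $D\times D$. Passing to the limit gives
\[
\iint|K_\mu(x,y)f(x)g(y)|\,d\mu(x)\,d\mu(y)\le\big(L_N-\tfrac12\big)\|f\|_{2,\mu}\|g\|_{2,\mu}
\]
for continuous $f$ and $g$, and by density for all $f,g\in L^2_\mu$. Applying the operator to the constant function $1$ gives \eqref{eq:meanLeb}.
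\end{proof}

\section{Weighted meshes}\label{sec:weights}

Theorem \ref{thm:kernel} bounds the Lebesgue function on average, for every measure. We now move weight toward the points where this function is large, and obtain one measure for which the bound holds at every point of the mesh.

\begin{theorem}\label{thm:weights}
Let $V$ be an $N$-dimensional weak Chebyshev space, and let $\calA\subset D$ be finite with $C(\calA)<\infty$. Then there is a probability measure $\mu$ with support $\calA$ such that
\begin{align*}
\|\Lambda_\mu\|_{\infty,\calA}&\le L_N, & \|\Lambda_\mu\|_\infty&\le L_NC(\calA).
\end{align*}
Conversely, every projection from $C(D)$ onto $V$ that uses only values on $\calA$ has norm at least $C(\calA)$.
\end{theorem}

\begin{proof}
Put $\epsilon=1/(2L_N)$. For a probability vector $w=(w_x)_{x\in\calA}$, define
\[
\mu_w=\sum_{x\in\calA}\Big((1-\epsilon)w_x+\frac\epsilon{|\calA|}\Big)\delta_x .
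\]
This is a determining probability measure, and $\Lambda_{\mu_w}(x)$ is continuous in $w$. By \eqref{eq:meanLeb} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:average}
\sum_{x\in\calA}w_x\Lambda_{\mu_w}(x)\le\frac1{1-\epsilon}\int\Lambda_{\mu_w}\,d\mu_w\le\frac{L_N-\frac12}{1-\epsilon}=L_N .
\end{equation}
Let $g_x(w)=\max\{\Lambda_{\mu_w}(x)-L_N,0\}$ and $\gamma(w)=\sum_xg_x(w)$. By Brouwer's theorem, the map
\[
w\longmapsto\frac{w+g(w)}{1+\gamma(w)}
\]
of the simplex into itself has a fixed point $w$. At that point, $g_x(w)=\gamma(w)w_x$ for all $x$. If $\gamma(w)>0$, then $\Lambda_{\mu_w}(x)>L_N$ whenever $w_x>0$, which contradicts \eqref{eq:average}. So $\gamma(w)=0$, and $\mu=\mu_w$ satisfies the first bound. The second follows from
\[
\|P_\mu f\|_\infty\le C(\calA)\|P_\mu f\|_{\infty,\calA}\le C(\calA)L_N\|f\|_\infty .
\]

For the converse, let $P$ be such a projection, and let $v\in V$ satisfy $\|v\|_{\infty,\calA}=1$. The function $f=\max\{-1,\min\{v,1\}\}$ agrees with $v$ on $\calA$, so $Pf=v$ and $\|P\|\ge\|v\|_\infty$.
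\end{proof}

Thus the norming constant of any mesh determines the best Lebesgue constant available from it, up to the factor $L_N$. Taking meshes with $C(\calA)\to1$ gives the bound on projection constants.

\begin{corollary}\label{cor:pc}
Every $N$-dimensional weak Chebyshev space $V$ on a compact subset of $\R$ satisfies
\[
\pc(V)\le2+5\lceil\log_2N\rceil .
\]
\end{corollary}

\begin{remark}\label{rem:lp}
Minimizing the $\ell^\infty$ operator norm over all projections from $\R^{\calA}$ onto $V|_{\calA}$ is a linear program with $O(|\calA|^2)$ variables and constraints. By Theorem \ref{thm:weights}, its value is at most $L_N$. A solution gives a projection onto $V$ of norm at most $L_NC(\calA)$, although not necessarily a least squares projection.
\end{remark}

\begin{example}[Polynomials on Cantor sets]
Pinasco and Venuti \cite{PV} proved that every uniformly perfect compact subset of $\R$ has an AM with $O(n)$ points for polynomials of degree $n$. By Theorem \ref{thm:weights}, these meshes support weighted least squares with Lebesgue constant $O(\log n)$.
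\end{example}

\section{Randomized meshes}\label{sec:random}

\subsection{Sampling from $\mu_V$}

Let $\mu$ be a determining probability measure. Following \cite{CM,XN}, define
\begin{align*}
d\mu_V(x)&=\frac{K_\mu(x,x)}N\,d\mu(x), & \lambda(x)&=\frac N{K_\mu(x,x)} .
\end{align*}
Let $X_1,X_2,\dots$ be independent samples from $\mu_V$. Almost surely, every $\lambda(X_m)$ is finite. Christoffel-weighted least squares is the projection associated with the random measure
\[
\nu_M=\sum_{m=1}^M\lambda(X_m)\delta_{X_m}.
\]
Its Lebesgue function controls the error through \eqref{eq:lebesgue}. It also gives a pointwise form of \eqref{eq:norming}, namely $|v(x)|\le\Lambda_{\nu_M}(x)\max_{m\le M}|v(X_m)|$ for all $v\in V$. The next theorem concerns this standard method, with no adjustment of the weights.

\begin{theorem}\label{thm:christoffel}
Let $V$ be an $N$-dimensional weak Chebyshev space, and let $\mu$ be a determining probability measure. Let $\mathcal E$ be the event that $\|v\|_{2,\nu_M}^2\ge\frac M2\|v\|_{2,\mu}^2$ for all $v\in V$. Then $\Pr[\mathcal E]\ge1-Ne^{-M/(8N)}$, and
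\begin{equation}\label{eq:random}
\E\Big[\mathbf 1_{\mathcal E}\int\Lambda_{\nu_M}^2\,d\mu\Big]\le\Big(1+\frac{2N}M\Big)^2L_N^2 .
\end{equation}
In particular, if $0<\eta<1$ and $M\ge8N\log(2N/\eta)$, then with probability at least $1-\eta$ the measure $\nu_M$ is determining and $\|\Lambda_{\nu_M}\|_{2,\mu}\le3L_N/\sqrt\eta$.
\end{theorem}

\begin{proof}
Let $u(x)=(v_1(x),\dots,v_N(x))^T$ be formed from an $L^2_\mu$-orthonormal basis, and let
\[
\Gamma_M=\sum_{m=1}^M\lambda(X_m)u(X_m)u(X_m)^T .
\]
The summands are independent and positive semidefinite, with mean $\mathrm{Id}$ and norm $N$. Since $\mathcal E=\{\Gamma_M\succeq\frac M2\mathrm{Id}\}$, the bound on $\Pr[\mathcal E]$ is the matrix Chernoff inequality \cite{Tropp}.

To prove \eqref{eq:random}, we add one more sample $X=X_{M+1}$. On $\mathcal E$, the Sherman--Morrison formula gives
\[
u(X)^T\Gamma_M^{-1}=\big(1+\lambda(X)u(X)^T\Gamma_M^{-1}u(X)\big)\,u(X)^T\Gamma_{M+1}^{-1},
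\]
and the scalar factor lies between $1$ and $1+2N/M$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:loo}
\Lambda_{\nu_M}(X)=\sum_{m=1}^M\lambda(X_m)\big|u(X)^T\Gamma_M^{-1}u(X_m)\big|\le\Big(1+\frac{2N}M\Big)\Lambda_{\nu_{M+1}}(X).
\end{equation}
The event $\mathcal E'$ that $\nu_{M+1}$ is determining contains $\mathcal E$ and is symmetric in $X_1,\dots,X_{M+1}$. By exchangeability, and by \eqref{eq:meanLeb} applied to $\nu_{M+1}$,
\begin{equation}\label{eq:exchange}
\E\big[\mathbf 1_{\mathcal E'}\lambda(X)\Lambda_{\nu_{M+1}}(X)^2\big]
=\frac1{M+1}\E\Big[\mathbf 1_{\mathcal E'}\int\Lambda_{\nu_{M+1}}^2\,d\nu_{M+1}\Big]
\le L_N^2\,\E\lambda(X)\le L_N^2 .
\end{equation}
The function $\Lambda_{\nu_M}$ vanishes wherever $K_\mu(x,x)=0$, and $X$ is independent of $\nu_M$. So the left side of \eqref{eq:random} equals $\E[\mathbf 1_{\mathcal E}\lambda(X)\Lambda_{\nu_M}(X)^2]$, and \eqref{eq:random} follows from \eqref{eq:loo} and \eqref{eq:exchange}.

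If $M\ge8N\log(2N/\eta)$, then $\Pr[\mathcal E^c]\le\eta/2$ and $1+2N/M\le2$. By Markov's inequality, the probability that $\mathcal E$ holds and $\|\Lambda_{\nu_M}\|_{2,\mu}^2>8L_N^2/\eta$ is at most $\eta/2$.
\end{proof}

\subsection{Sampling from an adapted measure}

To get a bound at every point of $D$ from few samples, we need small admissible meshes. The projection of Theorem \ref{thm:weights} can itself be used to construct them.

\begin{theorem}\label{thm:mesh}
There is an absolute constant $\kappa\ge1$ with the following property. Let $V$ be an $N$-dimensional weak Chebyshev space, and put $M_0=\kappa NL_N$.
\begin{enumerate}
\item There is a mesh $\calA$ with $|\calA|\le M_0$ and $C(\calA)\le2$. It carries positive weights for which least squares has Lebesgue constant at most $2L_N$.
\item For every probability measure $\mu$ with support $D$, there is a probability measure $\rho\ll\mu$ such that the following holds. If $0<\eta<1$ and $M\ge M_0\log(M_0/\eta)$, then with probability at least $1-\eta$ a set of $M$ independent samples from $\rho$ has norming constant at most $3$. It then carries positive weights for which least squares has Lebesgue constant at most $3L_N$.
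\end{enumerate}
\end{theorem}

The proof measures the length of a curve by counting the sign changes of a random function, as in \cite{EK}. We need the length in $\ell^1$, so we use Cauchy coefficients in place of Gaussian ones.

\begin{lemma}\label{lem:cauchy}
There is an absolute constant $c_0>0$ such that, if $\xi\in\R^M$ has independent standard Cauchy entries and $\|p\|_1=\|q\|_1=1$, then
\[
\Pr[(\xi\cdot p)(\xi\cdot q)<0]\ge c_0\|p-q\|_1 .
\]
\end{lemma}

\begin{proof}
The cases $q=\pm p$ hold for any $c_0\le\frac12$. Otherwise, John's theorem gives an inner product on the plane spanned by $p$ and $q$ whose norm satisfies $|z|\le\|z\|_1\le\sqrt2\,|z|$. On this plane, write $\xi\cdot z=\langle\zeta,z\rangle$. The random vector $\zeta$ has characteristic function $e^{-\|z\|_1}$, and hence density
\[
\psi(y)=(2\pi)^{-2}\int e^{-\|z\|_1}\cos\langle y,z\rangle\,dz .
\]
The comparison of norms shows that $\psi(0)\ge1/(4\pi)$ and that $\psi$ has Lipschitz constant at most $1/\pi$. Thus $\psi\ge1/(8\pi)$ on the disc $|y|\le1/8$.

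Let $\theta$ be the angle between $p$ and $q$. The part of this disc where $\langle y,p\rangle\langle y,q\rangle<0$ has area $\theta/64$. So the probability in question is at least $\theta/(512\pi)$. On the other hand, $p$ and $q$ are the $\ell^1$ normalizations of $p/|p|$ and $q/|q|$, which have $\ell^1$ norm at least $1$. Hence
\[
\|p-q\|_1\le2\,\big\|p/|p|-q/|q|\big\|_1\le2\sqrt2\,\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mesh}]
Choose $\calA_0=\{y_1<\dots<y_r\}$ with $C(\calA_0)\le3/2$, omitting all common zeros of $V$. The projection that Theorem \ref{thm:weights} provides for $\calA_0$ has the form $f\mapsto\sum_mf(y_m)\phi_m$, with $\phi_m\in V$. Put $k_l=(\phi_m(y_l))_{m=1}^r$. Then
\begin{align}\label{eq:rep}
\|k_l\|_1&\le L_N, & v(y_l)&=k_l\cdot v|_{\calA_0}\quad(v\in V).
\end{align}
In particular $k_l\ne0$, and we may set $p_l=k_l/\|k_l\|_1$. The random function $\sum_m\xi_m\phi_m$ lies in $V$ and takes the value $\xi\cdot k_l$ at $y_l$. It has at most $N-1$ sign changes, so Lemma \ref{lem:cauchy} yields
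\[
\sum_{l=1}^{r-1}\|p_{l+1}-p_l\|_1\le\frac{N-1}{c_0}.
\]
Group the indices $l$ according to the integer part of $4L_N\sum_{j<l}\|p_{j+1}-p_j\|_1$. There are at most $1+4L_N(N-1)/c_0\le\kappa NL_N$ groups, where $\kappa=4/c_0$. Within a group, the vectors $p_l$ are at $\ell^1$ distance at most $1/(4L_N)$ from each other.

From each group select an index $l^*$ that maximizes $\|k_l\|_1$, and let $\calA$ consist of the points $y_{l^*}$. For $l$ in the group of $l^*$ and $v\in V$, \eqref{eq:rep} gives
\[
|v(y_l)|=\Big|\frac{\|k_l\|_1}{\|k_{l^*}\|_1}v(y_{l^*})+\|k_l\|_1(p_l-p_{l^*})\cdot v|_{\calA_0}\Big|\le\|v\|_{\infty,\calA}+\tfrac14\|v\|_{\infty,\calA_0}.
\]
Thus $C(\calA)\le\frac43C(\calA_0)\le2$. Theorem \ref{thm:weights} now gives the first statement.

For the second, choose $\delta>0$ such that $|v(x)-v(y)|\le\|v\|_\infty/6$ whenever $v\in V$ and $|x-y|<\delta$. For $y\in\calA$, let $D_y=\{x\in D:|x-y|<\delta\}$. Any finite set that meets every $D_y$ has norming constant at most $(\frac12-\frac16)^{-1}=3$. Each $D_y$ has positive $\mu$-measure. Let $\rho$ be the average of the normalized restrictions of $\mu$ to these sets, so that $\rho(D_y)\ge1/M_0$. The probability that the samples miss some $D_y$ is at most $M_0e^{-M/M_0}\le\eta$. The weights again come from Theorem \ref{thm:weights}.
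\end{proof}

Taking $\eta=(N+1)^{-2}$ completes the proof of Theorem \ref{thm:main}. With the Borel--Cantelli lemma and \eqref{eq:lebesgue}, the same choice gives a statement in the hierarchical setting of \cite{XN}.

\begin{corollary}
Let $V_0\subset V_1\subset\cdots$ be weak Chebyshev spaces on a compact set $D\subset\R$, with strictly increasing dimensions $N_n$. There are probability measures $\rho_n$ and sample sizes $M_n=O(N_n\log^2(N_n+1))$ with the following property. Almost surely, for all large $n$, the set of $M_n$ independent samples from $\rho_n$ has norming constant at most $3$ and supports a weighted least squares projection $P_n$ such that
\begin{align*}
\|f-P_nf\|_\infty&\le(1+3L_{N_n})\inf_{v\in V_n}\|f-v\|_\infty, & f&\in C(D).
\end{align*}
\end{corollary}

\subsection{Tensor-product spaces}

Smolyak's construction \cite{Smolyak} carries these bounds to several variables, including sparse grid spaces built from arbitrary nested Chebyshev systems. For trigonometric hyperbolic crosses, Dai and Prymak \cite{DP} use this construction to obtain meshes with bounded norming constant.

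\begin{corollary}
For $j\in[d]$, let $V^{(j)}_0\subset V^{(j)}_1\subset\cdots$ be weak Chebyshev spaces on a compact set $D_j\subset\R$, with $\dim V^{(j)}_\ell=2^\ell$. Let $\Sigma\subset\{0,1,2,\dots\}^d$ be finite, nonempty and downward closed, and let $N$ be the dimension of
\[
V_\Sigma=\sum_{\alpha\in\Sigma}V^{(1)}_{\alpha_1}\otimes\dots\otimes V^{(d)}_{\alpha_d}.
\]
Then there is a projection from $C(D_1\times\dots\times D_d)$ onto $V_\Sigma$ that has norm at most $4^dL_N^{2d}$ and uses at most $\kappa^dNL_N^{2d}$ function values.
\end{corollary}

\begin{proof}
Let $P^{(j)}_\ell$ be the projections from the first part of Theorem \ref{thm:mesh}. Put $P^{(j)}_{-1}=0$, and define
\[
P=\sum_{\alpha\in\Sigma}\ \bigotimes_{j=1}^d\big(P^{(j)}_{\alpha_j}-P^{(j)}_{\alpha_j-1}\big).
\]
The range of $P$ lies in $V_\Sigma$. Fix $\beta\in\Sigma$. On $\bigotimes_jV^{(j)}_{\beta_j}$, the terms with some $\alpha_j>\beta_j$ vanish, and the others telescope to the identity. So $P$ is a projection onto $V_\Sigma$.

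Every $\alpha\in\Sigma$ satisfies $2^{\alpha_1+\dots+\alpha_d}\le N$, whence $|\Sigma|\le L_N^d$. Each term of $P$ has norm at most $(4L_N)^d$. Finally, $P$ uses only the product grids indexed by $\Sigma$, and each of them has at most $N(\kappa L_N)^d$ points.
\end{proof}

\end{document}
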